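# Nested bisection near strict local minima and the cutting-plane complexity of tame problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider nonsmooth, nonconvex problems in $\mathbb R^n$ whose objective and finitely many constraints are locally Lipschitz and definable in an o-minimal structure. We prove that, on every sufficiently small cube containing a local minimizer, nested bisection has the same guarantee as for a convex problem: $m^n$ subgradient directions give a point that is feasible and optimal up to $O(2^{-m})$. No constraint qualification, regularity or growth condition is needed. Under growth of order $k$, the distance to the minimizer is $O(2^{-m/k})$. A parameter-free version reaches an $\varepsilon$-solution of the global problem on a cube within $C\log^n(1/\varepsilon)$ calls, where $C$ depends on the problem. The same bound holds with function values in place of subgradients. For deterministic methods that use only the cutting-plane oracle, the exponent $n$ is optimal in every dimension.

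**Keywords** Strict minimizer of higher order · Tame optimization · Oracle complexity · Bisection

A point $x_0$ of $M\subset\mathbb R^n$ is a strict local minimizer of order $k$ of $f$ on $M$, written $x_0\in\mathrm{Strl}(k,f,M)$, when for some $\alpha>0$

$$f(x)\ge f(x_0)+\alpha\|x-x_0\|^k\quad\text{for all }x\in M\text{ near }x_0 .$$

The link between such growth and the speed of algorithms goes back to Cromme (1978). Studniarski (1986) characterized the property by directional derivatives. Jiménez and Novo (2008) gave necessary conditions and sufficient conditions of every order for nonsmooth problems with a cone constraint and a set constraint, and pointed to numerical procedures as an application. This raises the question of how fast such a minimizer can be reached when $k$ is large and the problem is neither smooth nor convex.

For convex problems the order plays no role. The cutting-plane method of Levin (1965) and Newman (1965) reaches accuracy $\varepsilon$ with $O(n\log(1/\varepsilon))$ subgradient directions. Nemirovsky and Yudin (1983) showed that this is optimal, and that general Lipschitz problems need of the order of $\varepsilon^{-n}$ calls in the worst case.

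Between these classes lie the tame problems, whose data are definable in an o-minimal structure. The rates that Attouch and Bolte (2009) derive from the Łojasiewicz inequality are only polynomial when the growth is slower than quadratic. Faster rates have been obtained under additional structure. Davis and Jiang (2022) prove nearly linear convergence, with bounds free of the dimension, under quadratic growth and a regular active manifold; see also Lewis and Pirani (2026). Davis et al. (2024) prove nearly linear convergence for smooth functions with growth of order four. Gebken and Ulbrich (2026) obtain superlinear convergence for functions of max type from higher derivatives of the pieces. In global optimization, the bound of Bartlett et al. (2019) is nearly exponential when the near-optimality dimension is zero, and polynomial otherwise.

In this paper we show that tameness alone gives a polylogarithmic bound for locally Lipschitz problems in any fixed dimension. We know of no earlier bound of this kind for the whole class. The algorithm is nested bisection, which is classical for convex problems and for some fixed point problems (Shellman and Sikorski 2003). For a nonconvex function a single cut may discard the minimizer. Our main observation is that, near the minimizer, the combinations of cuts formed by nested bisection are nevertheless as reliable as in the convex case (Theorem 2.3).

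From this we derive local and global bounds of order $\log^n(1/\varepsilon)$ (Theorems 3.2, 3.4 and 3.5). The size of the neighborhood and the global constant depend on the problem. At a strict minimizer of order $k$, data of class $C^k$ need not be definable (Theorem 3.6), and this applies under the Lagrangian condition of Jiménez and Novo. Finally, no deterministic method using only the cutting-plane oracle improves the bound by a prescribed factor tending to infinity (Theorem 4.1).

## 1 Notations and preliminaries

We write $\|\cdot\|$ for the maximum norm and $\|\cdot\|_1$ for its dual. Cubes have edges parallel to the axes, and $\log$ is the logarithm to base 2. The Clarke subdifferential is denoted by $\partial$. If $\varphi$ is $L$-Lipschitz near $x$, then $\|v\|_1\le L$ for all $v\in\partial\varphi(x)$.

*Definable* means definable in an o-minimal structure on the real field, which may depend on the problem. Semialgebraic and globally subanalytic functions are definable, as are the functions built from them with $\exp$ and $\ln$. We use the following standard facts (van den Dries 1998).

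- From a definable family of nonempty sets one can choose an element definably.
- A definable function on $(0,s_0)$ is $C^1$ near $0$, and its derivative is there always positive, always zero or always negative.
- The members of a definable family of subsets of $\mathbb R$ consist of a bounded number of points and intervals. The members of a definable family of functions of one variable have a bounded number of monotone pieces.

We are interested in the problem

$$\operatorname{Min} f(x)\quad\text{subject to}\quad g_i(x)\le0,\quad i=1,\dots,p, \tag{1}$$

where $p\ge0$. It is called *tame* if $f,g_1,\dots,g_p:\mathbb R^n\to\mathbb R$ are locally Lipschitz and definable in one structure. The problem of Jiménez and Novo (2008) is

$$\operatorname{Min} f(x)\quad\text{subject to}\quad g(x)\in-K,\quad x\in Q, \tag{2}$$

with $K$ a convex cone. When the spaces are finite dimensional and $K$, $Q$ are closed, it takes the form (1) with $g_1=\operatorname{dist}(g(\cdot),-K)$ and $g_2=\operatorname{dist}(\cdot,Q)$.

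**Definition 1.1** Let $\varepsilon>0$.

(a) A point $x$ is *$\varepsilon$-feasible* if $g_i(x)\le\varepsilon$ for all $i$.

(b) An *$\varepsilon$-oracle* (or cutting-plane oracle) answers a query $x$ as follows. If $x$ is $\varepsilon$-feasible, it returns a positive multiple of an element of $\partial f(x)$. Otherwise it returns a positive multiple of an element of $\partial g_i(x)$, for some $i$ with $g_i(x)>\varepsilon$. All these choices are arbitrary.

The next lemma contains the two properties of curves that we need.

**Lemma 1.2**

(i) *Let $a\le b$ be definable functions on $(0,s_0)$ that tend to $0$ as $s\to0^+$. Then $a'\le b'$ near $0$. If $a<b$, then $a'<b'$ near $0$.*

(ii) *Let $\varphi$ be locally Lipschitz and definable, and let $x(\cdot)$ be a $C^1$ curve. Then the graph of $\partial\varphi$ is definable, and for almost every $s$*

$$(\varphi\circ x)'(s)=\langle v,x'(s)\rangle\quad\forall v\in\partial\varphi(x(s)).$$

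For (i), note that $(b-a)'$ has a constant sign near $0$. Since $b-a\to0$, this is also the sign of $b-a$. For (ii) see Bolte et al. (2007) and Theorem 5.8 in Davis et al. (2020).

## 2 A comparison principle

In this section we show that a bounded number of cuts near a point $x_0$ cannot cancel coordinate by coordinate, unless one of them is taken at a point almost as good as $x_0$.

**Definition 2.1** Let $\delta>0$. Consider points $x^\alpha\in\mathbb R^n$, vectors $v^\alpha\in\mathbb R^n$ and weights $w_\alpha\ge0$ of sum 1, for $\alpha=1,\dots,S$. This system is *$\delta$-balanced at $x_0$* if, for each coordinate $j$, the indices can be partitioned into groups $I$, each satisfying one of the following:

(a) $\sum_{\alpha\in I}w_\alpha v^\alpha_j=0$, and $|x^\alpha_j-x^\beta_j|\le\delta$ for all $\alpha,\beta\in I$;

(b) the numbers $x_j^\alpha$, $\alpha\in I$, have a common value $c$, and for some $\sigma\in\{-1,1\}$

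$$\sigma\sum_{\alpha\in I}w_\alpha v_j^\alpha\ge0,\qquad \sigma(c-x_{0,j})\le\delta .$$

**Definition 2.2** A *field of cuts at $x_0$ with bound $L>0$* is a definable set $\Gamma\subset\mathbb R^n\times\mathbb R^n\times\mathbb R$ such that:

(a) $\|v\|_1\le L$ and $0<\tau\le L\|x-x_0\|$ for all $(x,v,\tau)\in\Gamma$;

(b) for every definable curve $(x(s),v(s),\tau(s))$ in $\Gamma$ with $x(s)\to x_0$ as $s\to0^+$, one has $\langle v(s),x'(s)\rangle\ge\tau'(s)$ for almost every small $s$.

A finite union of fields of cuts is a field of cuts, because a definable curve stays in one of them for small $s$.

**Theorem 2.3** *Let $\Gamma$ be a field of cuts at $x_0$ with bound $L$, and let $S\ge1$. There exists $\rho>0$ with the following property. For every $\delta>0$ and every system of at most $S$ terms that is $\delta$-balanced at $x_0$, if $\|x^\alpha-x_0\|\le\rho$ and $(x^\alpha,v^\alpha,\tau^\alpha)\in\Gamma$ for all $\alpha$, then*

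$$\min_\alpha\tau^\alpha\le L\delta .$$

*Proof* Suppose that there is no such $\rho$. Then there are balanced systems with $\tau^\alpha>L\delta$ for all $\alpha$ and with $s=\max_\alpha\|x^\alpha-x_0\|>0$ arbitrarily small. The number of terms, the partitions, the types of the groups and the signs $\sigma$ allow only finitely many possibilities, so we may assume that they are fixed.

These systems then form a definable set, and the values of $s$ attained on it contain an interval $(0,s_0)$. By definable choice we can regard $x^\alpha,v^\alpha,\tau^\alpha,w_\alpha$ and $\delta$ as definable functions of $s$. They are $C^1$ for small $s$. As $s\to0^+$ we have $x^\alpha\to x_0$. Moreover $\tau^\alpha\to0$ and $\delta\to0$, because $L\delta<\tau^\alpha\le Ls$.

Put $\xi^\alpha=(x^\alpha)'$. By Lemma 1.2(i), $\delta'>0$ and $(\tau^\alpha)'>L\delta'$. Hence, for almost every small $s$,

$$\sum_\alpha w_\alpha\langle v^\alpha,\xi^\alpha\rangle>L\delta'. \tag{3}$$

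Now fix a coordinate $j$ and one of its groups $I$. We claim that

$$\sum_{\alpha\in I}w_\alpha v_j^\alpha\xi_j^\alpha\le\delta'\sum_{\alpha\in I}w_\alpha|v_j^\alpha| \tag{4}$$

for small $s$. In case (a), choose $\beta\in I$. Lemma 1.2(i), applied to $\pm(x_j^\alpha-x_j^\beta)\le\delta$, gives $|\xi_j^\alpha-\xi_j^\beta|\le\delta'$. The left side of (4) equals $\sum_Iw_\alpha v_j^\alpha(\xi_j^\alpha-\xi_j^\beta)$, so (4) holds. In case (b), the same lemma gives $\sigma c'\le\delta'$. The left side of (4) equals $|\sum_Iw_\alpha v_j^\alpha|\,\sigma c'$, so (4) holds again.

Adding (4) over all groups and coordinates, we obtain

$$\sum_\alpha w_\alpha\langle v^\alpha,\xi^\alpha\rangle\le\delta'\sum_\alpha w_\alpha\|v^\alpha\|_1\le L\delta',$$

which contradicts (3). □

Subgradients form a field of cuts, and so do suitable approximations of them.

**Proposition 2.4** *Let $U$ be an open ball of center $x_0$.*

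(i) *Let $\varphi$ be definable and $L$-Lipschitz on $U$, with $\varphi(x_0)\le0$. The triples $(x,v,\varphi(x))$ with $x\in U$, $\varphi(x)>0$ and $v\in\partial\varphi(x)$ form a field of cuts with bound $L$.*

(ii) *Let $\Phi(x,e)$ be definable and $L$-Lipschitz on the ball of $\mathbb R^n\times\mathbb R^d$ with center $(x_0,0)$ and the radius of $U$. Put $\varphi=\Phi(\cdot,0)$ and assume $\varphi(x_0)\le0$. Consider the triples $(x,v,\varphi(x)/4)$ with $x\in U$ and $\varphi(x)>0$ for which there exists*

$$\bar v\in\operatorname{conv}\Big\{a:\ (a,b)\in\partial\Phi(x,e)\text{ for some }b,e\text{ with }\|e\|\le\frac{\varphi(x)}{8L}\Big\}$$

*such that $\|v-\bar v\|_1\|x-x_0\|\le\varphi(x)/4$. They form a field of cuts with bound $2L$.*

*Proof* In both cases the set is definable, and the bounds follow from $\varphi(x)\le L\|x-x_0\|$. Part (i) is then a consequence of Lemma 1.2(ii).

For (ii), take a definable curve of triples with $x(s)\to x_0$. Put $\psi=\varphi\circ x$ and $r=\|x-x_0\|$. By Carathéodory's theorem and definable choice, $\bar v(s)$ is a convex combination of $n+1$ vectors $a_i(s)$, with corresponding definable $b_i(s)$ and $e_i(s)$. We have

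$$\tfrac78\psi\le\Phi(x,e_i)\le\tfrac98\psi,\qquad\|e_i\|\le\psi/(8L),\qquad\psi\to0 .$$

Lemma 1.2 therefore gives, for almost every small $s$,

$$\langle a_i,x'\rangle+\langle b_i,e_i'\rangle\ge\tfrac78\psi',\qquad\|e_i'\|\le\psi'/(8L),\qquad\|x'\|\le r'.$$

Hence $\langle\bar v,x'\rangle\ge\frac34\psi'$. The positive function $\psi/\sqrt r$ tends to $0$, so it is increasing, and thus $\psi r'/r\le2\psi'$. It follows that

$$|\langle v-\bar v,x'\rangle|\le\frac{\psi r'}{4r}\le\frac{\psi'}2,$$

and so $\langle v,x'\rangle\ge\psi'/4$. □

**Remark 2.5** (1) For convex $\varphi$, the conclusion of Theorem 2.3 for the field in (i) holds without any restriction on $\rho$. One makes the same computation with $x^\alpha-x_0$ in place of $\xi^\alpha$ and $\delta$ in place of $\delta'$. Balanced systems are thus a special kind of the accuracy certificates of Nemirovski et al. (2010).

(2) Differentiation along a definable curve of counterexamples is a standard device; see, for instance, Bolte et al. (2009). Here it is applied to a whole certificate. It succeeds because the exact cancellations in Definition 2.1 are never differentiated, while the inequalities between coordinates survive differentiation.

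## 3 Upper bounds

In this section we apply the comparison principle first locally, then globally, and finally to data that are not definable.

Fix a cube $\prod_j[a_j,a_j+h]$ and an integer $m\ge1$. We define a vector $\mathrm{Bis}(z)\in\mathbb R^n$ recursively. If $z$ has $n$ coordinates, $\mathrm{Bis}(z)$ is the answer of the oracle at $z$. If $z$ has $j-1<n$ coordinates, we proceed as follows.

1. Set $l=a_j$ and $r=a_j+h$.
2. Repeat $m$ times: put $c=(l+r)/2$ and $V=\mathrm{Bis}(z,c)$. If $V_j<0$, set $l=c$ and $V^-=V$. Otherwise set $r=c$ and $V^+=V$.
3. If both $V^-$ and $V^+$ have been defined, return their convex combination whose $j$th component is zero. Otherwise return the one that has been defined.

*Nested bisection* is the computation of $\mathrm{Bis}$ on the empty tuple. It makes $m^n$ queries.

**Lemma 3.1** *Suppose that the answer at each query $x$ is a positive multiple of a vector $v$. Then at most $2^n$ of the pairs $(x,v)$, with suitable weights, form a system that is $h2^{-m}$-balanced at every point $x_0$ of the cube.*

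*Proof* Put $\delta=h2^{-m}$. Starting from the outermost call, retain in each call the one or two subcalls used in step 3. This gives a tree with at most $2^n$ leaves. Give each leaf the product of the convex coefficients along its branch.

For the coordinate $j$, group together the leaves that descend from the same retained call with $j-1$ coordinates. The weighted sum of the answers in such a group is a nonnegative multiple of the vector returned by that call.

If the call used both $V^-$ and $V^+$, then the $j$th component of this sum is zero. The $j$th coordinates of the leaves are $l$ and $r=l+\delta$, so (a) holds. If it used only $V^+$, the component is nonnegative and the common coordinate is $a_j+\delta\le x_{0,j}+\delta$. This is (b) with $\sigma=1$. The remaining case is (b) with $\sigma=-1$.

Finally, absorb the positive multiples into the weights and normalize. □

**Theorem 3.2** *Let problem (1) be tame and let $x_0$ be a feasible point, for instance a local minimizer. Let $L>0$ be a Lipschitz constant of the data near $x_0$. There exists $\rho>0$ with the following property. For every cube of side $h\le\rho$ containing $x_0$, every $m\ge1$, every $\varepsilon\ge Lh2^{-m}$ and every $\varepsilon$-oracle, one of the $m^n$ queries of nested bisection is an $\varepsilon$-feasible point $x$ with*

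$$f(x)\le f(x_0)+\varepsilon .$$

*Proof* Let $\Gamma$ be the union of the fields that Proposition 2.4(i) associates with $f-f(x_0),g_1,\dots,g_p$. Take $\rho$ from Theorem 2.3 with $S=2^n$, and smaller than the radius of $U$.

Suppose that no query has the stated property. Then each answer is a positive multiple of some $v\in\partial\varphi(x)$, where $\varphi$ is one of these functions and $\varphi(x)>\varepsilon$. Lemma 3.1 gives a $\delta$-balanced system, with $\delta=h2^{-m}$, in which every $\tau^\alpha$ exceeds $L\delta$. This contradicts Theorem 2.3. □

The following consequence is immediate.

**Corollary 3.3** *Assume in addition that, for some $\alpha>0$ and all $x$ near $x_0$,*

$$\max\{f(x)-f(x_0),g_1(x),\dots,g_p(x)\}\ge\alpha\|x-x_0\|^k. \tag{5}$$

*Take $h$ small enough and $\varepsilon=Lh2^{-m}$. Then an $\varepsilon$-feasible query $x$ with the least value of $f$ satisfies*

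$$\|x-x_0\|\le(Lh/\alpha)^{1/k}\,2^{-m/k}.$$

For $p=0$, condition (5) says that $x_0\in\mathrm{Strl}(k,f,\mathbb R^n)$. For subanalytic data it holds, with some $k$, at every strict local minimizer, by the Łojasiewicz inequality.

We now turn to the global problem. Let $B=[-1,1]^n$, assume that $B$ contains a feasible point, and let $f^*$ be the minimum of $f$ over the feasible points of $B$. An *$\varepsilon$-solution* is an $\varepsilon$-feasible point $x\in B$ with $f(x)\le f^*+\varepsilon$.

Given $\varepsilon\in(0,1/2]$, the *global procedure* sets $m=\lceil\log(1/\varepsilon)\rceil$. For $q=1,2,\dots$ it divides $B$ into $q^n$ equal cubes and runs nested bisection on each of them. It uses no Lipschitz constant and no knowledge of the o-minimal structure.

**Theorem 3.4** *For every tame problem with a feasible point in $B$ there exists $C$ such that, for all $\varepsilon\in(0,1/2]$ and all $\varepsilon$-oracles, one of the first $C\log^n(1/\varepsilon)$ queries of the global procedure is an $\varepsilon$-solution.*

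*Proof* Let $x_0$ be a feasible point of $B$ with $f(x_0)=f^*$, and take $L$ and $\rho$ from Theorem 3.2. Choose $q$ with $2/q\le\min\{\rho,1/L\}$. In round $q$, the run on a cube containing $x_0$ visits an $\varepsilon$-solution. At most $q^{n+1}m^n$ queries are made up to the end of that round, and $q$ does not depend on $\varepsilon$. □

Subgradients can be dispensed with.

**Theorem 3.5** *There is a deterministic procedure that uses only values of $f,g_1,\dots,g_p$ and has the following property. For every tame problem with a feasible point in $B$ there exists $C$ such that, for all $\varepsilon\in(0,1/2]$, it visits an $\varepsilon$-solution within $C\log^n(1/\varepsilon)$ evaluations.*

*Proof* We run the global procedure with a substitute for the oracle. In round $q$, put $\delta=(2/q)2^{-m}\le2\varepsilon/q$ and $t=\delta^2/q$. At a query $x$, let $\varphi$ be a constraint with $\varphi(x)>\varepsilon$, or $\varphi=f-f^*$ if there is none. At each of the $q^n$ points

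$$y\in x+(\delta/q)\{0,\dots,q-1\}^n$$

compute the vector $D(y)$ of forward difference quotients of $\varphi$ with step $t$. This does not involve $f^*$. The answer is a centerpoint $v$ of these vectors: every closed half-space containing $v$ contains at least a fraction $1/(n+1)$ of them. Such a point exists (Rado 1946).

Call $y$ *good* if $\varphi$ is differentiable at $y$ and $\|D(y)-\nabla\varphi(y)\|\le\delta$. On a segment of $[-3,3]^n$ parallel to an axis, the derivative of $\varphi$ along the segment is bounded and has a bounded number of monotone pieces. Hence its total variation is uniformly bounded, and it differs from the difference quotient by $O(t)$ in $L^1$ norm. The difference therefore exceeds $\delta$ on a set of length $O(t/\delta)=O(\delta/q)$.

It follows that the bad points fill a fraction $O(1/q)$ of the volume of $x+[0,\delta]^n$. The bad sets form a definable family, so they meet each line in a bounded number of points and intervals. Replacing integrals by sums, one variable at a time, we see that the fraction of bad grid points is also $O(1/q)$. These estimates are uniform in $x$ and $\varepsilon$.

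For $q$ large, this fraction is less than $1/(n+1)$. Then $v$ lies in the convex hull of the vectors $D(y)$ with $y$ good. Thus $\|v-\bar v\|_1\le n\delta$ for some convex combination $\bar v$ of gradients of $\varphi$ at points within $\delta$ of $x$.

Let $x_0$ be a feasible point of $B$ with $f(x_0)=f^*$. Let $\Gamma$ be the union of the fields given by Proposition 2.4(ii) for $\Phi(x,e)=\varphi(x+e)$, over the finitely many possible $\varphi$, with common bound $2L$. Suppose that in round $q$ the run on a cube containing $x_0$ visits no $\varepsilon$-solution. Then $\varphi(x)>\varepsilon\ge q\delta/2$ at each of its queries, so $(x,v,\varphi(x)/4)\in\Gamma$ if $q$ is large. Lemma 3.1 and Theorem 2.3 give $\varepsilon/4<2L\delta\le4L\varepsilon/q$. This is false for some $q$ independent of $\varepsilon$. Each answer costs $O(q^n)$ evaluations, and the bound follows. □

At a strict minimizer of order $k$, only the nonsmooth part of the problem has to be definable.

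**Theorem 3.6** *Let $F=\phi\circ c$, where $c:\mathbb R^n\to\mathbb R^d$ is of class $C^k$ and $\phi$ is locally Lipschitz and definable. Let $x_0\in\mathrm{Strl}(k,F,\mathbb R^n)$. Suppose that the oracle returns at $x$ a positive multiple of $\nabla c(x)^Ty$ for some $y\in\partial\phi(c(x))$. There exist $\rho,C>0$ such that, for every cube of side $h\le\rho$ containing $x_0$ and every $m\ge1$, a query $x$ of nested bisection with the least value of $F$ satisfies*

$$F(x)-F(x_0)\le Ch2^{-m},\qquad\|x-x_0\|\le C(h2^{-m})^{1/k}.$$

*Proof* Let $T$ be the Taylor polynomial of degree $k$ of $c$ at $x_0$. The function $\Phi(x,e)=\phi(T(x)+e)-F(x_0)$ is definable and locally Lipschitz. Put $\varphi=\Phi(\cdot,0)$ and $r=\|x-x_0\|$. We have

$$e(x):=c(x)-T(x)=o(r^k),\qquad\nabla c(x)-\nabla T(x)=o(r^{k-1}).$$

By the growth of $F$, near $x_0$

$$\varphi(x)\ge\tfrac12(F(x)-F(x_0))\ge\tfrac\alpha2r^k. \tag{6}$$

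The map $(x,e)\mapsto T(x)+e$ is a submersion. Hence $(\nabla T(x)^Ty,y)\in\partial\Phi(x,e(x))$ for all $y\in\partial\phi(c(x))$ (Clarke 1983, Theorem 2.3.10). Take $\bar v=\nabla T(x)^Ty$. By (6), the triple $(x,\nabla c(x)^Ty,\varphi(x)/4)$ belongs to the field of Proposition 2.4(ii) for all $x\ne x_0$ near $x_0$.

If $x_0$ is a query, there is nothing to prove. Otherwise Lemma 3.1 and Theorem 2.3 give a query with $\varphi(x)\le8Lh2^{-m}$, and both estimates follow from (6). □

The hypothesis of the next result is the sufficient condition in Theorem 3.5 of Jiménez and Novo (2008). We write $T(Q,x_0)$ for the contingent cone, $K^+$ for the positive polar cone and $\mathcal L_\mu=f+\langle\mu,g\rangle$.

**Corollary 3.7** *In problem (2), let the spaces be finite dimensional, $f$ and $g$ of class $C^k$, and $K$ and $Q$ closed and definable. Let $x_0$ be feasible. Assume that for every nonzero $v\in T(Q,x_0)$ with $\nabla f(x_0)v\le0$ and $\nabla g(x_0)v\in\operatorname{cl}\operatorname{cone}(-K-g(x_0))$ there exists $\mu\in K^+$ such that $\langle\mu,g(x_0)\rangle=0$ and*

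$$\liminf_{(t,u)\to(0^+,v)}\frac{\mathcal L_\mu(x_0+tu)-\mathcal L_\mu(x_0)}{t^k}>0. \tag{7}$$

*Put $P=\operatorname{dist}(g(\cdot),-K)+\operatorname{dist}(\cdot,Q)$. Then, for all large $\kappa$, Theorem 3.6 applies to $F=f+\kappa P$, with $c(x)=(f(x),g(x),x)$.*

*Proof* It suffices to show that $x_0\in\mathrm{Strl}(k,f+\kappa P,\mathbb R^n)$ for some $\kappa$. Otherwise there are $x_i\to x_0$, with $t_i=\|x_i-x_0\|>0$, such that

$$f(x_i)+iP(x_i)\le f(x_0)+t_i^k/i .$$

Since $f$ is Lipschitz near $x_0$, we get $P(x_i)=o(t_i)$. Passing to a subsequence, $(x_i-x_0)/t_i$ converges to a vector $v$ as in the hypothesis. For the corresponding $\mu$ and large $i$ we have $\langle\mu,g(x_i)\rangle\le\|\mu\|_1P(x_i)\le iP(x_i)$. Therefore $\mathcal L_\mu(x_i)-\mathcal L_\mu(x_0)\le t_i^k/i$, which contradicts (7). □

Two examples show the scope of these results.

**Example 3.8** Let $f(x)=|x_2-x_1^2|+x_1^4$ and $x_0=0$, so that $x_0\in\mathrm{Strl}(4,f,\mathbb R^2)$. At $x=(t,\frac32t^2)$ the gradient is $v=(4t^3-2t,1)$, and

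$$\langle v,x-x_0\rangle=4t^4-t^2/2<0$$

for small $t\neq0$. Thus the usual cut discards $x_0$ at points arbitrarily close to it. Nevertheless, by Corollary 3.3, on any small square containing $x_0$ nested bisection locates $x_0$ within $O(2^{-m/4})$ after $m^2$ queries.

**Example 3.9** The function $f(x)=|x|(2+\sin(4\ln|x|))$, with $f(0)=0$, is Lipschitz, and $0\in\mathrm{Strl}(1,f,\mathbb R)$. There are arbitrarily small $c>0$ with $f'(c)<0$. Bisection on $[0,2c]$ then visits only points of $[c,2c]$, where $f\ge c$. Hence definability cannot be omitted from Theorem 3.2.

## 4 Lower bounds

In this section we prove that the exponent $n$ in Theorem 3.4 is optimal. A *deterministic cutting-plane method* is any rule that chooses each query in $B$ as a function of $\varepsilon$ and of the previous answers. No continuity or computability is assumed.

**Theorem 4.1** *Let a deterministic cutting-plane method be given, and let $\omega(\varepsilon)\to\infty$ as $\varepsilon\to0^+$. There is a tame problem, with data of class $C^\infty$ near $B$ and with a feasible point in $B$, that has the following property. For arbitrarily small $\varepsilon>0$ there is an $\varepsilon$-oracle for which none of the first*

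$$\log^n(1/\varepsilon)/\omega(\varepsilon)$$

*queries is $\varepsilon$-feasible.*

The problem will have $f=0$ and the $2n$ constraints $\pm u_j\le0$, where

$$u_j(x)=x_j-\gamma_j(x_1,\dots,x_{j-1}),\qquad j=1,\dots,n, \tag{8}$$

and $\gamma_1$ is a constant. We regard each $\gamma_j$ as a function on $\mathbb R^n$. We write $|\gamma|_d$ for the largest absolute value on $[-2,2]^n$ of the partial derivatives of order at most $d$ of the $\gamma_j$. An *$\varepsilon$-rejection* of $x$ is an answer $\sigma\nabla u_j(x)$, where $\sigma=\pm1$ and $\sigma u_j(x)>\varepsilon$.

We first defeat the method at a single accuracy.

**Lemma 4.2** *Let $\gamma$ be polynomial with $|\gamma|_1\le1/(2n)$. Let $d\ge1$, let $0<\eta\le1/(2n)$, and let $Z\subset B$ be finite. There exists $c>0$ such that, for every integer $J\ge1$, there are $\varepsilon\in[2^{-cJ},2^{-J}]$ and a polynomial $\tilde\gamma$ of the form required in (8) satisfying:*

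(a) *$|\tilde\gamma-\gamma|_d\le\eta$, and $\nabla\tilde\gamma_j=\nabla\gamma_j$ on $Z$ for all $j$;*

(b) *in the problem defined by $\tilde\gamma$, the first $J^n$ queries of the method with input $\varepsilon$ can all be answered by $\varepsilon$-rejections.*

*Proof* *Step 1: the perturbations.* Choose a smooth $\chi\ge0$ supported in $(-1,1)$ with $\sum_{i\in\mathbb Z}\chi(\cdot-i)=1$. We shall add to $\gamma_j$ a function

$$\Delta_j(x)=\sum_{\nu\in\mathbb Z^{j-1}}\theta_{j,\nu}\prod_{i<j}\chi(x_i/h_j-\nu_i),\qquad0\le\theta_{j,\nu}\le A_j .$$

The indices $\nu$ are the *nodes* of level $j$; level 1 has a single node. The constants are given by $h_1=1$ and

$$A_j=c_0\eta h_j^d,\qquad\varepsilon_j=4^{-J-1}A_j,\qquad h_{j+1}=\frac{\varepsilon_j}{2(J^n+|Z|)}. \tag{9}$$

Here $c_0\le1$ depends only on $n$, $d$ and $\chi$, and is so small that $|\Delta|_d\le\eta/2$ for all choices of $\theta$. Put $\varepsilon=\varepsilon_n=\min_j\varepsilon_j$. By induction on $j$, $2^{-cJ}\le\varepsilon\le2^{-J}$ with $c$ independent of $J$.

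In Steps 2 and 3, $u_j$ denotes the function (8) for $\gamma+\Delta$. Since $|\gamma+\Delta|_1\le1/n$, for every $\theta$ and all $x,\hat x\in B$ we have

$$|u_j(x)-u_j(\hat x)|\le2\max_{i\le j}|x_i-\hat x_i|. \tag{10}$$

*Step 2: the answers.* We maintain a decreasing nonempty set of admissible $\theta$. The nodes of each level are partitioned into classes. On each class,

$$\theta_{j,\nu}=b_{j,\nu}+t,\qquad t\in[0,\ell],$$

where the $b_{j,\nu}$ are fixed numbers and the parameters $t$ of different classes are independent. Initially the classes are singletons, with $b_{j,\nu}=0$ and $\ell=A_j$. We use three operations.

- To *merge* classes is to identify their parameters and keep the least $\ell$.
- To *reduce* a class is to restrict $t$ to the first or the last quarter of its interval, and to shift $t$ so that the interval starts at $0$.
- To *freeze* a class is to set $\ell=0$.

The *count* of a class is the total number of reductions applied to it and to the classes merged into it. Only classes of count at least $J$ will be frozen. Hence a class of level $j$ with count less than $J$ has $\ell\ge4^{1-J}A_j=16\varepsilon_j$.

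The *cell* of $x$ at level $j$ is the half-open unit lattice cube containing $(x_1,\dots,x_{j-1})/h_j$. Suppose that its vertices lie in one class. Then, by the partition of unity, $u_j(x)$ equals a fixed number minus $t$, and $\nabla u_j(x)$ is the same for all admissible $\theta$.

Before the first query, for each $x\in Z$ and each level, we merge the classes of the vertices of the cell of $x$. The coefficients at these vertices are then equal, and they remain so. Thus $\nabla\Delta_j=0$ on $Z$.

A query $x$ is processed at the levels $j=n,n-1,\dots$ until it is answered. At level $j$ we merge the classes of the vertices of its cell. If the resulting class has count at least $J$, we freeze it. If its count is smaller and $|u_j(x)|\le\varepsilon_j$ for some admissible $\theta$, we reduce it so that

$$|u_j(x)|>2\varepsilon_j\quad\text{for all admissible }\theta. \tag{11}$$

This is possible because the values of $t$ to be avoided form an interval of length $4\varepsilon_j$, while the two outer quarters are at distance at least $8\varepsilon_j$.

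There are now two cases.

- For some $\sigma=\pm1$, $\sigma u_j(x)>\varepsilon_j$ for all admissible $\theta$. We answer $\sigma\nabla u_j(x)$, which is an $\varepsilon$-rejection for all of them.
- The class is frozen and $|u_j(x)|\le\varepsilon_j$. We say that $x$ *passes* level $j$, and we go on to level $j-1$.

*Step 3: counting.* Suppose that one of the first $J^n$ queries passes level 1, and stop at the first such query. Let $R_j$ be the number of reductions made at level $j$. Then $R_1\ge J$. We claim that

$$R_{j+1}\ge JR_j,\qquad1\le j<n. \tag{12}$$

Let $x$ and a later query $\hat x$ both cause reductions at level $j$. For some $\theta$ we have both (11) and $|u_j(\hat x)|\le\varepsilon_j$. By (10),

$$\max_{i\le j}|x_i-\hat x_i|>\varepsilon_j/2 .$$

On the other hand, a class of level $j+1$ is formed from at most $J^n+|Z|$ cells, connected through common vertices. For two queries whose cells belong to the same class, the first $j$ coordinates therefore differ by at most $(J^n+|Z|)h_{j+1}=\varepsilon_j/2$.

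So the $R_j$ queries that cause reductions at level $j$ belong to $R_j$ different final classes of level $j+1$. Each of these queries passed level $j+1$, and hence each of these classes has count at least $J$. This proves (12).

It follows that $R_n\ge J^n$. But a query causes at most one reduction at level $n$, and the last query causes none, so $R_n<J^n$. This contradiction shows that all of the first $J^n$ queries are rejected.

*Step 4: passage to polynomials.* Fix an admissible $\theta$. Choose polynomials $P_j(x_1,\dots,x_{j-1})$ with $|P-\Delta|_d\le\eta/2$ that have the same values and gradients as $\Delta_j$ on $Z$ and at the queries. They are obtained by approximation in $C^d$, followed by a small Hermite correction. Then $\tilde\gamma=\gamma+P$ satisfies (a) and (b). □

To combine infinitely many accuracies in one tame problem, we use Theorem 1 in Rolin et al. (2003). Let $1\le W_0\le W_1\le\cdots$ be a sequence such that $W_l/l!$ is log-convex and $\sum_lW_l/W_{l+1}=\infty$. Consider the $C^\infty$ functions that satisfy $|\partial^\beta\gamma|\le A^{|\beta|+1}W_{|\beta|}$ for all $\beta$, with some constant $A$, on a neighborhood of a compact box. The theorem states that their restrictions to these boxes are definable in one o-minimal structure. The idea of obtaining such a sequence by spacing out the terms of a series goes back to Mandelbrojt (1940).

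*Proof of Theorem 4.1* Put $\gamma^1=0$, $d_0=0$, $H_0=1$ and $\eta_0=1/(2n)$. At stage $i\ge1$ we have a polynomial $\gamma^i$ for which all earlier answers are rejections at their respective accuracies. Let $Z_i$ be the set of earlier queries. We choose, in this order:

- a number $H_i\ge H_{i-1}$ with $H_i\ge1+\sup_d|\gamma^i|_d$, which is possible since $\gamma^i$ is polynomial;
- an integer $d_i>d_{i-1}$ with $\sum_{d_{i-1}\le l<d_i}1/(l+1)\ge H_i$;
- a number $\eta_i\in(0,\eta_{i-1}/2]$ so small that the strict inequalities in the earlier rejections survive any change of at most $2\eta_i$ in the values of $\gamma^i$.

We apply Lemma 4.2 to $\gamma^i,d_i,\eta_i,Z_i$. We take $J\ge i$ so large that $\omega\ge c^n$ on $(0,2^{-J}]$. This gives $\gamma^{i+1}=\tilde\gamma$ and an accuracy $\varepsilon\le2^{-i}$ at which the first

$$J^n\ge c^{-n}\log^n(1/\varepsilon)\ge\log^n(1/\varepsilon)/\omega(\varepsilon)$$

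queries are rejected. The construction can be continued because $\sum_{i\ge1}\eta_i\le1/(2n)$.

The sequence $\gamma^i$ converges, with all its derivatives, to a limit $\gamma$ on $[-2,2]^n$, and $|\gamma-\gamma^i|_{d_i}\le2\eta_i\le1$. Later stages do not alter the gradients at earlier queries. By the choice of $\eta_i$, all the answers are therefore rejections for $\gamma$. Since $|\gamma|_0\le1/2$, the triangular system $u=0$ has a solution in $B$.

It remains to check definability. Put $W_0=1$ and

$$W_{l+1}=(l+1)H_iW_l\quad\text{for }d_{i-1}\le l<d_i .$$

The sequence $W_l/l!$ is log-convex because $H_i$ is nondecreasing. By the choice of $d_i$, $\sum W_l/W_{l+1}=\infty$. For $d_{i-1}<l\le d_i$ we have $|\gamma|_l\le H_i\le W_l$. Hence the restrictions of the $\gamma_j$ to $[-\frac32,\frac32]^n$ are definable in one o-minimal structure. Composing them with the projection onto this cube, we obtain a tame problem on $\mathbb R^n$ with the required property. □

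**Remark 4.3** (1) The feasible point of this problem satisfies (5) with $k=1$. So, for the cutting-plane oracle, the exponent $n$ is already needed at order one. By Theorem 3.4 it does not increase at any higher order, or at minimizers of no finite order.

(2) The proof uses the freedom of the oracle to choose the violated constraint, and the fact that it reports no function values. Neither feature changes the $O(n\log(1/\varepsilon))$ bound for convex problems.

(3) The closest lower bound for a nested search that we know is that of Etessami et al. (2020), for fixed points of monotone maps on a planar grid.

## Conclusions

Near a local minimizer of a tame, locally Lipschitz problem, nested bisection satisfies the same estimate as in the convex case. In consequence, the number of calls to the cutting-plane oracle that a deterministic method needs for this class is of order $\log^n(1/\varepsilon)$, up to an arbitrarily slowly growing factor. Under growth of order $k$, the distance to the minimizer after $N$ calls on a small cube is $O(2^{-N^{1/n}/k})$. No contingent cone, multiplier or higher derivative has to be computed.

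The results have three limitations. The radius $\rho$ and the constant $C$ depend on the problem, and we give no estimate of them, so the global procedure has no stopping test. The cost $m^n$ is practical only in small dimension. Finally, the lower bound does not cover randomized methods or methods that use function values, and we have not determined the best exponent for them.
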